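# Leakage, Bias, and Resynchronization in Backward-Adaptive Predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In backward-adaptive predictive coding, leakage is expected to bring the decoder back into step with the encoder after a channel error. Neither leaky LMS nor its unbiased variants do this in general. The paper studies the alternative of leaving the adaptation unbiased and multiplying the $i$th prediction coefficient by $\gamma^i$. For least-squares adaptation in the averaged (long-frame) model, the decoder's error is shown to contract, from every stable initial predictor, by the factor $\kappa=\gamma+2\delta\sqrt{\log(1/(1-\gamma))}$ per frame, provided $\kappa<1$. Here $\delta^2$ is the relative excess of the finite-order prediction error over the infinite-order one. The bound has no other dependence on the order or the source, and it covers every nondeterministic stationary source once the order is large enough. Exponential recovery is also proved for the exact recursion, for bounded signals and long frames, when few frames depart from the spectral hypothesis. Conversely, in the averaged model with fixed order and small $\delta$, every rule that is continuous in the spectrum and has bias uniformly below a constant times $\delta$ can mistrack forever.**

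***Index Terms*—Adaptive prediction, ADPCM, bandwidth expansion, bias, leakage, Lyapunov stability, mistracking.**

## I. INTRODUCTION

Leakage is the usual remedy for weight drift in the LMS algorithm, and bias is its usual cost. Nascimento and Sayed [1] showed that the cost is avoidable. Their circular-leaky and switching-$\sigma$ algorithms turn the leakage off near the solution and still keep the weights bounded.

One of the applications listed in [1] is speech digitization, where leakage has a second task. The encoder sends only the prediction residual, and the decoder repeats the adaptation on its own output. After a channel error the two predictors differ, and boundedness does not help: the difference must decay. When it does not, the decoder is said to *mistrack*. We ask whether an unbiased algorithm can be stable in this stronger sense.

Mistracking is an old difficulty, especially with narrowband inputs [2]–[5]. One remedy drives the adaptation by the residual alone [3], [4], which gives up the Wiener solution in general. Another keeps least-squares adaptation and scales the $i$th coefficient by $\gamma^i$. This device, *bandwidth expansion*, is used in the G.728 coder for robustness to channel errors [6]. We call it *output leakage*. The device is not ours, but we know of no earlier proof that it, or any other all-pole predictor of general order adapted on the reconstructed signal, recovers from arbitrary initial conditions.

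We give such a proof, for sources that the predictor whitens sufficiently well. It rests on one global inequality whose constants are independent of the filter order. We also show that, although the adapted weights can be unbiased, the predictor applied to the signal cannot be, if it depends continuously on the spectrum. Table I compares the schemes.

**TABLE I.** Averaged behavior for an autoregressive source of order at most $M$.

| Scheme | Weights unbiased | Decoder recovers |
|---|---|---|
| LMS, circular-leaky, switching-$\sigma$ | yes | no |
| Leaky LMS | no | not always |
| Least squares with output leakage | yes | from every stable predictor |
| LMS with output leakage | yes | locally; from any compact set of stable predictors if $\gamma$ is near 1 |

Section II sets up the models, and Section III gives two examples of failure. Sections IV and V treat the averaged and the exact recursions. Section VI contains the lower bounds, and Section VII discusses the choice of $\gamma$. The longer proofs are in the appendices.

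## II. MODELS AND ALGORITHM DEFINITIONS

The variable $z$ denotes the unit delay, and $m$ is normalized arc length on the unit circle. We write $\|\cdot\|$ for the $L^2(m)$ norm, $\|\cdot\|_\infty$ for the maximum on the circle, and $f_\gamma(z)=f(\gamma z)$, where $0<\gamma<1$.

A weight vector $w\in\mathbb R^M$ is identified with the polynomial $A(z)=1-\sum_{i=1}^M w_iz^i$. It is *stable* if $A$ has no zeros in $|z|\le1$, in which case $\|A\|_\infty\le2^M$. For stable $A$ and $B$, set
$$d(A,B)=\|A/B-1\|,\qquad\text{so that}\quad \|A-B\|\le 2^M d(A,B).\tag{1}$$
The square of $d$ is the likelihood-ratio distortion of speech processing [9].

A *spectrum* $S$ is a finite positive measure on the circle, symmetric under conjugation, with covariances $r_i=\int z^i\,dS$. Let $\sigma_M^2=\min_w\int|A|^2dS$ and $\sigma_\infty=\lim_M\sigma_M$. Source spectra are assumed *nondeterministic*, that is, $\sigma_\infty>0$. They may contain tones. The minimizer is the Wiener polynomial $W(S)$, whose weights solve $Rw=p$ with $R=[r_{i-l}]_{i,l=1}^M$ and $p=(r_1,\dots,r_M)^T$. The *modeling error* is
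$$\delta(S)=\sqrt{\sigma_M^2/\sigma_\infty^2-1}.$$
It vanishes for autoregressive (AR) sources of order at most $M$.

We use two classical facts [7], [8].

1. *Covariance matching.* $W(S)$ is stable, and the density $\sigma_M^2/|W(S)|^2$ has the same $r_0,\dots,r_M$ as $S$. Hence, for each polynomial $G$ of degree at most $M$,
$$\int|G|^2dS=\sigma_M^2\,\|G/W(S)\|^2.\tag{2}$$
2. *Szegő's theorem.* $\sigma_\infty^2$ is the geometric mean of the density of $S$. If it is positive, then $dS=|\Phi|^2dm+dS_{\rm s}$, where $S_{\rm s}$ is singular and $\Phi\in H^2$ is outer with $\Phi(0)=\sigma_\infty$.

*Least Squares With Output Leakage:* Time is divided into frames $I_j=\{jN+1,\dots,(j+1)N\}$. Let $y$ be the signal reconstructed inside the encoder, namely, the source plus the quantization error. Let $\hat S_j$ be its periodogram on $I_j$, whose covariances are
$$\hat r_{j,i}=\frac1N\sum_{k,\,k-i\in I_j}y(k)y(k-i).$$
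Primes denote the same quantities for the decoder's output $y'$. During frame $j$, the transmitted residual $e$ and the updates satisfy
$$\begin{aligned}e(k)&=A_j(\gamma z)\,y(k),& A_{j+1}&=W(\hat S_j+m/N),\\ e(k)&=B_j(\gamma z)\,y'(k),& B_{j+1}&=W(\hat S'_j+m/N).\end{aligned}\tag{3}$$
The term $m/N$ keeps the update defined in silent frames. Earlier channel errors are represented by an arbitrary stable $B_0$ and arbitrary initial samples of $y'$.

*Averaged Model:* Replacing periodograms by spectra $S_j$, and dropping edge effects and $m/N$, gives
$$A_{j+1}=W(S_j),\qquad B_{j+1}=W\big(|(A_j/B_j)_\gamma|^2S_j\big).\tag{4}$$
The adapted weights of the encoder are exactly the Wiener weights.

*LMS With Output Leakage:* Each side runs plain LMS on its own signal and forms the residual with the weights $\gamma^iw_i$. For a stationary source, with the encoder at $A=W(S)$, the averaged decoder equation is
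$$\dot w'=p(S')-R(S')w',\qquad S'=|A_\gamma/B_\gamma|^2S.\tag{5}$$
Here $B$ has weights $w'$, and (5) is defined wherever $B_\gamma$ is stable.

## III. THE MISTRACKING AND BIAS PROBLEMS

### A. Mistracking of the Unbiased Algorithms

Let the source be AR of order $M$, and suppose there is no output leakage. An unbiased encoder sends a white residual. A decoder with any stable $B$ then produces the density $\sigma_M^2/|B|^2$, whose Wiener polynomial is $B$ itself. Thus every stable weight vector in the leakage-free region of the algorithms of [1] is an equilibrium of the averaged decoder.

### B. Mistracking of Leaky LMS

Bias alone does not cure the problem. Take $M=1$, $r_i=a^{|i|}$ with $0<a<1$, and leakage factor $\alpha>0$. The encoder settles at $w=a/(1+\alpha)$. The residual covariance at lag $i\ge1$ is $\alpha w(1-aw)a^{i-1}$, so the averaged decoder obeys
$$\dot w'=\frac{\alpha w(1-aw)}{1-aw'}-\alpha w'=\alpha\,\frac{(w-w')\,(1-a(w+w'))}{1-aw'}.$$
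If $2a^2>1+\alpha$, the correct equilibrium repels and the false one, $1/a-w$, attracts. For $a=0.9$ and $\alpha=0.01$, the encoder uses $0.891$, while a decoder started at zero converges to $0.220$.

## IV. AVERAGED PERFORMANCE ANALYSIS

### A. Two Inequalities

The first lemma bounds how far the Wiener polynomial moves when the source is filtered. Vector-valued filters are allowed in order to cover analysis windows that span several frames.

**Lemma 1 (Effect of Filtering):** Let $U$ be analytic near the closed unit disc, with Taylor coefficients in $\mathbb R^n$ and $|U(0)|=1$. Put $g=U-U(0)$ and $S'=|U|^2S$. Then $\sigma_\infty(S')\ge\sigma_\infty(S)$, and
$$d\big(W(S),W(S')\big)\le\|g\|+2\delta(S)\,\|g\|_\infty.\tag{6}$$

*Proof:* Write $A=W(S)$, $\nu=|A|^2S$, and $U_0=U(0)$. The symbols $\delta$ and $\sigma_\infty$ refer to $S$. All inner products below are real, by symmetry.

Let $H$ be the closure in $L^2(\nu)$ of the real polynomials that vanish at zero. It contains every function with real coefficients that is analytic near the closed disc and vanishes at zero. Let $\rho$ be the projection of $1$ onto $H$. The measure $\nu$ has mass $\sigma_M^2$ and outer factor $A\Phi$, so
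$$\|1-\rho\|_\nu=\sigma_\infty,\qquad\|\rho\|_\nu=\delta\sigma_\infty.$$
For any real polynomial $G$ with $G(0)=1$, we have $UG/A\in U_0+H^n$. Therefore $\int|G|^2dS'=\|UG/A\|_\nu^2\ge\sigma_\infty^2$, which is the first claim.

Now let $B=W(S')$ and $v=(A-B)/A\in H$. We may assume $A\ne B$. The normal equations for $A$ and for $B$ give
$$\langle\rho,v\rangle_\nu=\langle1,v\rangle_\nu=0,\qquad\langle U(1-v),Uv\rangle_\nu=0.$$
Split $U=(1-\rho)U_0+\rho U_0+g$. The first term is orthogonal to $Uv\in H^n$, and so
$$\|Uv\|_\nu^2=\langle g,Uv\rangle_\nu+\langle\rho U_0,Uv\rangle_\nu.$$
Let $\theta$ be the angle between $Uv$ and $U_0v$. Then $\sin\theta\le\|gv\|_\nu/\|v\|_\nu\le\|g\|_\infty$. Since $\rho U_0$ is orthogonal to $U_0v$, the last inner product is at most $\|\rho\|_\nu\|Uv\|_\nu\sin\theta$. It follows that
$$\|Uv\|_\nu\le\|g\|_\nu+\delta\sigma_\infty\|g\|_\infty.\tag{7}$$

Next, $\|g\|_\nu$ is the norm in $L^2(m)\oplus L^2(\nu_{\rm s})$ of
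$$(gA\Phi,\;g)=(\sigma_\infty g,\;0)+\big(g(A\Phi-\sigma_\infty),\;g\big).$$
The sum of $\|A\Phi-\sigma_\infty\|^2$ and the mass of $\nu_{\rm s}$ is $\sigma_M^2-\sigma_\infty^2$. Hence
$$\|g\|_\nu\le\sigma_\infty\|g\|+\delta\sigma_\infty\|g\|_\infty.\tag{8}$$

Finally, (2) applied to $S'$ gives
$$\|Uv\|_\nu^2=\int|A-B|^2dS'=\sigma_M^2(S')\,d(A,B)^2\ge\sigma_\infty^2\,d(A,B)^2.$$
Combining this with (7) and (8) proves (6). ∎

**Lemma 2 (Effect of Output Leakage):** Suppose that
$$\kappa:=\gamma+2\delta\sqrt{\log\frac1{1-\gamma}}<1.\tag{9}$$
Then every scalar or vector function $u=\sum_{i\ge1}u_iz^i$ in $H^2$ satisfies $\|u_\gamma\|+2\delta\|u_\gamma\|_\infty\le\kappa\|u\|$.

*Proof:* Assume $\|u\|=1$, and define $x\ge1$ by $\sum_i(1-\gamma^{2i})|u_i|^2=(1-\gamma^2)x$. The arithmetic–geometric mean inequality gives $1-\gamma^{2i}\ge(1-\gamma^2)\,i\gamma^{i-1}$. By Cauchy–Schwarz,
$$\|u_\gamma\|_\infty^2\le(1-\gamma^2)\,x\sum_{i\ge1}\frac{\gamma^{2i}}{1-\gamma^{2i}}\le x\sum_{i\ge1}\frac{\gamma^i}{i}=x\log\frac1{1-\gamma}.$$
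Thus $2\delta\|u_\gamma\|_\infty\le(\kappa-\gamma)\sqrt x\le(\kappa-\gamma)x$. The tangent line at $x=1$ gives
$$\|u_\gamma\|=\sqrt{1-(1-\gamma^2)x}\le\gamma-\frac{1-\gamma^2}{2\gamma}(x-1)\le\gamma-(1-\gamma)(x-1).$$
The two bounds add up to $\kappa-(1-\kappa)(x-1)\le\kappa$. ∎

### B. Least-Squares Adaptation

**Theorem 1 (Global Resynchronization):** Let $M$ be arbitrary. Let $S_0,S_1,\dots$ be any nondeterministic spectra with $\delta(S_j)\le\delta$, and assume (9). Then, for all stable $A_0$ and $B_0$, the averaged model (4) satisfies
$$d(A_j,B_j)\le\kappa^j\,d(A_0,B_0).\tag{10}$$
Suppose instead that $S_j=S$ for all $j$, that $A=W(S)$, and that the decoder averages its last $n$ output spectra with weights $a_i\ge0$ of sum one. Then
$$d(A,B_{j+1})^2\le\kappa^2\sum_{i<n}a_i\,d(A,B_{j-i})^2.$$

*Proof:* Apply Lemma 2 to $u=A_j/B_j-1$ and Lemma 1 to $U=1+u_\gamma$. For the second statement, use the vector $u$ with entries $\sqrt{a_i}\,(A/B_{j-i}-1)$, and $U=(\sqrt{a_i})_i+u_\gamma$. ∎

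For AR sources the factor is $\gamma$, however close the poles are to the unit circle and however they change between frames. It cannot be improved: a white source maps $1-bz$ to $1-\gamma bz$, and the ratio of the distances tends to $\gamma$ as $b\to0$.

**Corollary 1 (General Stationary Sources):** For every nondeterministic $S$ and every $\gamma<1$, condition (9) holds for all large $M$. If $S$ has a density bounded above and away from zero, the residual power also satisfies
$$\lim_{\gamma\to1}\limsup_{M\to\infty}\int|W(S)_\gamma|^2dS=\sigma_\infty^2.$$

*Proof:* The first claim holds because $\sigma_M\to\sigma_\infty$. Let $A^{(M)}$ be the Wiener polynomial of order $M$. For $M'>M$, we have $\int|A^{(M)}-A^{(M')}|^2dS=\sigma_M^2-\sigma_{M'}^2$. Under the density bounds, $A^{(M)}$ therefore converges in $H^2$ to some $F$. The second claim follows from
$$\|A^{(M)}_\gamma-A^{(M)}\|\le2\|A^{(M)}-F\|+\|F_\gamma-F\|.\qquad∎$$

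For such sources, global recovery is thus compatible with a prediction error arbitrarily close to the Kolmogorov–Szegő limit. With much stronger leakage, no condition on $\delta$ is needed.

**Theorem 2 (Arbitrary Modeling Error):** For any $M$, any nondeterministic spectra, and stable $A_0,B_0$, model (4) satisfies
$$\|\log(A_{j+1}/B_{j+1})\|\le\frac{2\gamma}{\sqrt{1-\gamma^4}}\,\|\log(A_j/B_j)\|.$$
Hence the decoder always recovers if $\gamma<(\sqrt5-2)^{1/2}=0.4858\ldots$. For each $\gamma\in(1/2,1)$, some source gives a false fixed point with $M=1$.

*Proof:* See Appendix A. ∎

### C. LMS Adaptation

**Theorem 3 (Resynchronization of LMS):** Let $w$ be the Wiener weight vector of $S$.

a) If (9) holds with $\delta=\delta(S)$, then $w$ is the only equilibrium of (5), and it is locally exponentially stable.

b) Let $S$ be AR of order at most $M$, and let $K$ be a compact set of stable weight vectors. For all $\gamma$ close enough to 1, every solution of (5) that starts in $K$ converges to $w$.

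*Proof:* See Appendix B. ∎

## V. DETERMINISTIC PERFORMANCE ANALYSIS: STABILITY

We return to the exact recursion (3). Fix $M$, $\gamma$, $\sigma_*>0$, and a value of $\delta$ that satisfies (9). Put $\lambda=(1+\gamma)/2$. Call frame $j$ *$\eta$-regular* if some spectrum $S$, which may depend on $j$, satisfies
$$r_0\le1,\qquad\sigma_\infty\ge\sigma_*,\qquad\delta(S)\le\delta,\qquad\sum_{i\ge0}\lambda^i|\hat r_{j,i}-r_i|\le\eta.$$
This condition involves only the encoder's signal.

**Theorem 4 (Stability With Finite Frames):** For each $\kappa'\in(\kappa,1)$, there are $\eta>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $|y(k)|\le1$ for all $k$, and let $f$ be the upper density of the frames that are not $\eta$-regular. Then, for all stable $A_0,B_0$ and all initial decoder samples,
$$\limsup_{j\to\infty}\frac1j\log\Big(\|A_j-B_j\|+\max_{k\in I_j}|y'(k)-y(k)|\Big)\le(1-f)\log\kappa'+2f\log N.\tag{11}$$

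*Proof:* See Appendix C. ∎

**Corollary 2 (Random Source With Quantization):** Let $s$ be stationary and ergodic with $|s(k)|\le1/2$, and let its spectrum be nondeterministic and satisfy (9). Assume that its frame covariances obey $\mathrm P(|\hat r_i-r_i|>\varepsilon)=o(1/\log N)$ for each $i$ and $\varepsilon>0$. Fix $\kappa'\in(\kappa,1)$. If $\sup_k|y(k)-s(k)|$ is small enough and $N$ is large enough, then almost surely the left side of (11) is at most $\log\kappa'$, for all initial conditions in Theorem 4.

*Proof:* Apply Theorem 4 with a factor strictly between $\kappa$ and $\kappa'$. If the quantization error is small, an irregular frame requires $|\hat r_i-r_i|>\varepsilon$ for the source $s$ at some lag $i\le L$. Here $L$ and $\varepsilon<1$ do not depend on $N$.

Sliding a frame by at most $\varepsilon N$ samples changes $\hat r_i$ by at most $\varepsilon/2$. Each irregular frame therefore supplies at least $\varepsilon N$ starting points with a deviation above $\varepsilon/2$. The ergodic theorem gives, almost surely,
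$$f\le\varepsilon^{-1}\sum_{i\le L}\mathrm P(|\hat r_i-r_i|>\varepsilon/2)=o(1/\log N).\qquad∎$$

## VI. LOWER BOUNDS ON THE BIAS

A *rule* assigns to each spectrum $S$ a stable predictor $P(S)$ of order $M$. Plain least squares is $P(S)=W(S)$, the equilibrium of leaky LMS is $W(S+\alpha m)$, and output leakage is $W(S)_\gamma$. For a source $S$, the averaged decoder iterates
$$Q_{j+1}=P\big(|P(S)/Q_j|^2S\big).$$
Define the bias $\beta(S)\ge0$ of the applied predictor by
$$\int|P(S)|^2dS=\big(1+\beta(S)^2\big)\sigma_M^2.$$

Let $\mathcal C_\delta$ be the class of spectra that have a continuous density between $1/5$ and $5$ and satisfy $\delta(S)\le\delta$. On this class, $\beta(S)$ is within a factor 5 of $\|P(S)-W(S)\|$.

**Theorem 5 (Necessity of Bias):** For every $M$, there are $c,\delta_1>0$ such that the following statements hold.

a) Let $0<\delta\le\delta_1$. Suppose that $P$ is continuous on $\mathcal C_\delta$ in the uniform norm, with $\beta\le c\delta$ there. Then two distinct spectra $S,S'\in\mathcal C_\delta$ satisfy
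$$|P(S)|^2S=|P(S')|^2S'.$$
For the source $S$, a decoder started at $P(S')\ne P(S)$ stays there forever.

b) Suppose that $P$ depends only on $r_0,\dots,r_M$, and that $\beta\le\beta_0$ on $\mathcal C_0$, where $0<\beta_0\le\delta_1$. Then, for the white source $m$ and $Q_0=1-z^M/2$, we have $\|Q_j-P(m)\|\ge1/4$ for all $j\le c/\beta_0$.

*Proof:* See Appendix D. ∎

In part a) the rule may use the entire spectrum. The two sources send residuals with the same spectrum, so a longer waiting time does not remove the obstruction.

## VII. FILTER DESIGN

Suppose that $\delta$ is small and that a large recovery time constant of $T$ frames is acceptable. Choose
$$1-\gamma=\frac1T+2\delta\sqrt{\log(1/\delta)}.$$
Then $1-\gamma\ge\delta$, and (9) gives $\kappa\le1-1/T$. On $\mathcal C_\delta$ we have $\|W(S)\|\le5$, so $\beta\le25M(1-\gamma)$.

By Theorem 5, a continuous rule based on $r_0,\dots,r_M$ that recovers throughout $\mathcal C_\delta$ with time constant $T$ needs a worst-case bias of order at least $1/T+\delta$. Output leakage therefore attains the best trade-off among these rules, up to constants that depend on $M$ and the factor $\sqrt{\log(1/\delta)}$.

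Condition (9) is numerically demanding. For $\gamma=0.9$, it allows $\delta$ up to about $0.03$. It does not by itself certify a particular speech coder.

## VIII. CONCLUDING REMARKS

Keeping the weights bounded requires no bias [1], but keeping a decoder in step by a continuous rule does. Placing the leakage at the output confines that bias to the applied predictor. Under (9), it also gives global exponential recovery at a rate independent of the order.

Two limitations remain. For LMS, we have treated only the averaged equation, and its global convergence for every $\gamma$ is open. The lower bounds do not cover schemes that use resets or side information.

## APPENDIX A: PROOF OF THEOREM 2

Let $\ell=\log(A_j/B_j)$ and $\chi=2\operatorname{Re}\ell_\gamma$. For $0\le t\le1$, put $S^t=e^{t\chi}S_j$ and $G=W(S^t)$, so that $G$ moves from $A_{j+1}$ to $B_{j+1}$. Differentiate the normal equations in $t$ and test them against $\dot G$. For any constant $\chi_0$, this gives
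$$\int|\dot G|^2dS^t=-\int(\chi-\chi_0)\,G\,\overline{\dot G}\,dS^t.$$
Cauchy–Schwarz and (2) yield $\|\dot G/G\|\le\frac12(\max\chi-\min\chi)$.

For $z_1,z_2$ on the circle,
$$|\ell(\gamma z_1)-\ell(\gamma z_2)|^2\le\|\ell\|^2\sum_i\gamma^{2i}|z_1^i-z_2^i|^2.$$
The sum equals
$$\frac2{1-\gamma^2}-\operatorname{Re}\frac2{1-\gamma^2z_1\bar z_2}\le\frac{4\gamma^2}{1-\gamma^4}.$$
Integration in $t$ proves the bound.

For the counterexample, let $S$ consist of $(1-a)m$ and masses $a/2$ at $z=\pm1$, where $a<1$ and $\gamma(1+a)>1$. Then $W(S)=1$. The decoder's weight map is continuous from $[-1,1]$ into $(-1,1)$. It fixes zero, with slope $\gamma(1+a)$ there, and so it has another fixed point in $(0,1)$.

## APPENDIX B: PROOF OF THEOREM 3

a) At an equilibrium, $B=W(S')$, so $B$ is stable. Theorem 1 gives $d(A,B)\le\kappa\,d(A,B)$, and hence $B=A$.

Let $J$ be the Jacobian at $w$ of the map from $w'$ to the weights of $W(S')$. By (2), $d(A,B)^2$ is asymptotic to $(w'-w)^TR(w'-w)/\sigma_M^2$ as $w'\to w$. Therefore $J$ has norm at most $\kappa$ in the $R$-weighted norm. The linearization of (5) is $\dot x=R(J-I)x$, and
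$$x^TR(J-I)x\le-(1-\kappa)\,x^TRx.$$

b) Put $U=A/B$, $\ell=\log U=\sum_i\ell_iz^i$, and $D\ell=\sum_i i\ell_iz^i$. For an AR source, (5) reads
$$\dot w'_i=\sigma_M^2\,\big\langle|U_\gamma/U|^2,\;z^i/B\big\rangle,$$
with inner products in $L^2(m)$. Moreover,
$$|U_\gamma/U|^2=1-2(1-\gamma)\operatorname{Re}D\ell+O((1-\gamma)^2),\qquad\partial\ell/\partial w_i'=z^i/B.$$
With $V=\frac12\sum_i i\ell_i^2$, we obtain
$$\dot w'=\sigma_M^2(1-\gamma)\big[-\nabla V+O(1-\gamma)\big],\tag{12}$$
where the remainder is uniform in $C^1$ on compact sets of stable vectors.

The sublevel sets of $V$ are compact subsets of the stable region. Indeed, if $B=\prod_l(1-b_lz)$, then
$$\sum_i i\,(\log B)_i^2=-\sum_{l,n}\log|1-b_l\bar b_n|,$$
which tends to infinity when some $|b_l|\to1$. The Hessian of $V$ at $w$ is the positive-definite form $\sum_i i\,(G/A)_i^2$, where $G=\sum_{i=1}^Mx_iz^i$.

We claim that $V$ has no other critical point. At a critical point, the signed measure $d\pi=2\operatorname{Re}(D\ell)\,|B|^{-2}dm$ annihilates $B\bar z^i$ for $1\le i\le M$. It always annihilates $|B|^2$, so it annihilates $B$ as well.

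The $M+1$ functions $\operatorname{Re}(B\bar z^i)$, $0\le i\le M$, are linearly independent. For if a real polynomial $G$ satisfies $\operatorname{Re}(B\bar G)=0$ on the circle, then the analytic function $G/B$ has zero real part, which forces $G=0$. These functions thus span the cosine polynomials of degree at most $M$. Consequently,
$$0=\int|A|^2d\pi=2\sum_i iU_i^2,$$
and $U=1$.

For $\gamma$ near 1, the field (12) vanishes at $w$, and its Jacobian has negative-definite symmetric part in a fixed ball around $w$. Solutions in that ball converge to $w$. Outside the ball, on a sublevel set containing $K$, $V$ decreases at a uniform rate. Every solution from $K$ therefore enters the ball.

## APPENDIX C: PROOF OF THEOREM 4

Constants $C$, and those in $O(\cdot)$, depend only on $M$, $\gamma$, and $\sigma_*$. Consider one frame, indexed $1,\dots,N$, with polynomials $A$ and $B$. Let $\xi=\|A-B\|$, $d=d(A,B)$, and $h=y'-y$. Let $\tau$ be the norm of the $M$ values of $h$ that precede the frame. A superscript $+$ refers to the next frame.

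*Edge effects.* By Cauchy's estimate on $|z|=1/\lambda$, the $i$th coefficient of $1/B_\gamma$ is at most $C\lambda^i$ in magnitude. That of $g=A_\gamma/B_\gamma-1$ is at most $C\xi\lambda^i$.

Let $y^\circ$ and $h^\circ$ be the restrictions of $y$ and $h$ to the frame, extended by zero. Within the frame, $B_\gamma h=(A_\gamma-B_\gamma)y$. Hence $h^\circ-gy^\circ$ is there the response of $1/B_\gamma$ to an input of size $C(\xi+\tau)$, supported on the first $M$ samples. After the frame, $|(gy^\circ)(N+k)|\le C\xi\lambda^k$. Thus
$$\|h^\circ-gy^\circ\|_{\ell^1}\le C(\xi+\tau),\qquad|h(k)|\le C\xi+C\lambda^k\tau,\qquad\tau^+\le C\xi+C\lambda^N\tau.\tag{13}$$
Since $\xi\le C$, for large $N$ we have $\tau\le C$ after finitely many frames. We start the analysis there, so that $|y'|\le C$.

By (13), for $0\le i\le M$,
$$\hat r_i'-\hat r_i=\int z^i\big(|1+g|^2-1\big)\,d\hat S+O\big((\xi+\tau)/N\big).\tag{14}$$
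The $l$th Fourier coefficient of $|1+g|^2-1$ is at most $C\xi\lambda^{|l|}$ in magnitude.

*Arbitrary frames.* Equation (14) gives $|\hat r_i'-\hat r_i|\le C(\xi+\tau)$. The regularized Toeplitz matrices are at least $I/N$, so subtracting the normal equations gives $\xi^+\le CN(\xi+\tau)$. The regularized prediction error is at least $1/N$, so (2) gives
$$d^+\le C\sqrt N\,\xi^+\le CN^{3/2}(\xi+\tau).\tag{15}$$

*Regular frames.* Let $S$ be the spectrum in the definition of regularity, let $S'=|1+g|^2S$, and let $\eta'=\eta+1/N$. Write $r,r',\hat r,\hat r'$ for the covariance vectors up to lag $M$, with the regularization included in the last two. From (14),
$$|(\hat r'-\hat r)-(r'-r)|\le C\eta'(\xi+\tau),\qquad|\hat r-r|+|\hat r'-r'|\le C\eta',\qquad|r'-r|\le C\xi.$$

The Toeplitz matrices of size $M+1$ built from $r$ and $r'$ have bounded entries. Their determinants are products of prediction errors, and so are at least $\sigma_*^{2(M+1)}$ by Lemma 1. For small $\eta'$, all four vectors therefore lie in a fixed compact convex set of positive-definite covariance vectors. On that set $W$ is smooth, and $|W|$ is bounded below on the circle.

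Integrating the derivative of $W$ along the segments from $\hat r$ to $\hat r'$ and from $r$ to $r'$ gives
$$A^+-B^+=W(S)-W(S')+O\big(\eta'(\xi+\tau)\big).$$
We also have $B^+=W(S')+O(\eta')$ and $W(S)-W(S')=O(\xi)$. Lemmas 1 and 2, with (1), now yield
$$d^+\le\kappa d+C\eta'(d+\tau).\tag{16}$$

*Conclusion.* Put $\Delta=d+\vartheta\tau$, with $0<\vartheta<1$. In a regular frame, (13) and (16) give
$$\Delta^+\le(\kappa+C\eta'+C\vartheta)\,d+\big(C\eta'/\vartheta+C\lambda^N\big)\,\vartheta\tau.$$
Choose $\vartheta$ small, then $\eta$ small and $N_0$ large, so that $\Delta^+\le\kappa'\Delta$. By (13) and (15), a further increase of $N_0$ gives $\Delta^+\le N^2\Delta$ in every frame. The quantity inside the logarithm in (11) is at most $C\Delta/\vartheta$. Multiplying the factors over the frames proves (11).

## APPENDIX D: PROOF OF THEOREM 5

Constants in this appendix depend only on $M$.

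a) Define
$$B_\pm=1\mp z^M/2,\qquad\varphi=z^{2M+1}-z/4,\qquad\Psi=1+2t\operatorname{Re}\varphi.$$
For $B$ near $B_\pm$, with weights $w$ near $w_\pm$, let $S_B$ have density $\Psi/|B|^2$. Then
$$p(S_B)-R(S_B)w=tF(w),\qquad F_i(w)=\langle\varphi,z^i/B\rangle.$$
The expansion $1/B_\pm=\sum_n(\pm\frac12)^nz^{nM}$ shows that $F(w_\pm)=0$. Similarly, $\partial F_i/\partial w_l=\langle\varphi,z^{i+l}/B^2\rangle$ equals $\pm1$ at $w_\pm$ if $i+l=M+1$, and zero otherwise. The Jacobian is thus $\pm E$, where $E$ is the order-reversing permutation matrix.

Fix a small $\varrho\le1/8$ such that
$$|F(w)\mp E(w-w_\pm)|\le\varrho/2\qquad\text{for }|w-w_\pm|\le\varrho.$$
If $\varrho$ and $t$ are small, every such $B$ is stable and the density of $S_B$ lies in $[1/4,9/2]$. Also,
$$\sigma_M^2(S_B)\le\int\Psi\,dm=1,\qquad\sigma_\infty^2(S_B)=\exp\int\log\Psi\,dm\ge1-Ct^2.$$
Taking $t$ to be a small fixed multiple of $\delta$ therefore places every $S_B$ in $\mathcal C_\delta$.

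Let $q(w)$ be the weight vector of $P(S_B)$. The bias hypothesis gives
$$R(S_B)\,(q(w)-w)=tF(w)+O(c\delta).$$
For small $c$, the error term is at most $t\varrho/2$. The continuous map
$$w\mapsto w\mp t^{-1}E\,R(S_B)\,(q(w)-w)$$
then sends the ball $|w-w_\pm|\le\varrho$ into itself. By Brouwer's theorem, each of the two balls contains a point with $P(S_B)=B$. The balls are disjoint, so the two spectra are distinct. Both have residual density $\Psi$.

b) We have $\|P(m)-1\|\le\beta_0$. Suppose that $\|Q_j-B_+\|\le\varrho$. The decoder's spectrum $S'$ then has a density within $O(\beta_0)$ of $1/|Q_j|^2$. Hence $W(S')=Q_j+O(\beta_0)$ and $\sigma_M^2(S')=1+O(\beta_0)$.

For small $\delta_1$, the AR density $\sigma_M^2(S')/|W(S')|^2$ belongs to $\mathcal C_0$. It has the same $r_0,\dots,r_M$ as $S'$, so the bias hypothesis gives $\|Q_{j+1}-Q_j\|\le C\beta_0$. The decoder thus remains within $\varrho$ of $B_+$ for $j\le\varrho/(C\beta_0)$. During that time, taking $\delta_1\le1/8$,
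$$\|Q_j-P(m)\|\ge\tfrac12-\varrho-\beta_0\ge\tfrac14.$$
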